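# Polynomial-Time Distributed Sensing of Signals Linked by Well-Conditioned Sparse Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Several sensors observe vectors of length $N$ linked by an unknown combination of $K$ out of $L$ known linear operators. The vectors need not be sparse, and the operators need not commute. We show that separate Gaussian measurements, $N+O(K\log(eL/K)+\log\log N)$ in total, allow a polynomial-time decoder to recover any fixed such vectors to arbitrary precision, with any prescribed probability below one. We assume bounded conditioning, including a restricted eigenvalue condition. The reference sensor must take a fixed fraction of the measurements, and the others must share the rest comparably. For operators of unit norm, $K$ may be as large as a small multiple of $\sqrt{N/\log(NL)}$.

The leading term $N$ is optimal, and the excess is optimal up to logarithms. The decoder tolerates small model mismatch, with a noise gain of optimal order for two sensors that do not know the operators. As an application, a white source seen through random $K$-path delay-Doppler channels, with $K\le\sqrt N/\mathrm{polylog}\,N$, needs only $N/J+K\,\mathrm{polylog}\,N$ measurements from each of a fixed number $J$ of sensors.

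**Index Terms:** Bilinear Inverse Problems, Delay-Doppler Channels, Distributed Sensing, Slepian-Wolf Coding, Sparse Reconstruction

## 1. Introduction

Suppose that one sensor records a source of length $N$, while other sensors record it through unknown channels with $K$ degrees of freedom in total. The ensemble has $N+K$ degrees of freedom. The Slepian-Wolf theorem [3] suggests that about this many measurements should suffice, even if the sensors cannot talk to each other. We ask whether an efficient decoder can operate at this rate.

Roy, Hormati, Lu and Vetterli [1, 2] introduced this problem for two signals linked by a sparse circular convolution. Their annihilating filter scheme uses $N+2K+1$ measurements, and they raised the question of other correlation models. The scheme depends on the DFT diagonalizing every admissible filter, so that a few shared frequencies isolate the filter from the source. Once the paths have Doppler shifts as well as delays, no such basis exists.

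Related work does not fill this gap. The ensemble bounds of Duarte et al. [4] concern linear models and are attained by enumeration. Operator identification [6] assumes a known input. Thirumalai and Frossard [5] estimate an operator from two compressed images, with a penalty that becomes negligible at high measurement rates. Message passing has been applied to general bilinear problems and evaluated numerically [10]. The guarantees for bilinear recovery in [7, 8, 9] concern other measurement ensembles, and require a constant or logarithmic multiple of the number of unknowns. In our problem, two sensors can transmit everything with $2N$ measurements, so the whole gain lies in the leading constant.

Our main contribution is a polynomial-time decoder with leading constant one, for any dictionary of operators, under the conditioning and sparsity assumptions of Theorem 1. The sensors use Gaussian matrices and know nothing about the dictionary. To our knowledge, this is the first such guarantee for operators without a common invariant subspace. Our second contribution is an error bound under model mismatch, with a matching lower bound for two sensors.

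The idea is that each *trial* operator has its own small set of parity checks among the received measurements. We turn these checks into an estimate of the gradient of the fully observed least squares problem. The error of this estimate is proportional to the current residual, so the iteration converges to the exact solution.

Several ingredients have known origins. Computing a syndrome of a difference from separate encodings goes back to Körner and Marton [11], and eliminating the linear unknown is the principle of variable projection [12]. The reweighting in (6) is a finite-sample, multi-block form of the equivalence between sketching and ridge regularization [13]. Section 4.1 is in the spirit of data fission [14], and our update is a localized Dantzig selector [15].

Section 2 describes the model. Section 3 gives lower bounds for all decoders. Section 4 presents the algorithm and its analysis, Section 5 treats delay-Doppler channels, and Section 6 concludes.

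## 2. Signal Model and Problem Statement

### 2.1. Correlation Model

We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^+$ for the pseudoinverse, and $P_V$ for the orthogonal projection onto $V$. Let $T_1,\dots,T_L$ be known real matrices of size $(J-1)N\times N$, and put $T(v)=\sum_k v_kT_k$.

**Definition 1 (Correlation Model).** Sensor $j$ observes $x_j\in\mathbb R^N$, for $j=1,\dots,J$. The reference signal $x=x_1\neq0$ and the stacked vector $z=(x_2,\dots,x_J)$ satisfy
$$z=Hx+e,\qquad H=T(c),\qquad \|c\|_0\le K, \tag{1}$$
where the coefficients $c\in\mathbb R^L$ and the mismatch $e$ are unknown.

The $N\times N$ block of $H$ that belongs to sensor $j$ is denoted by $H_j$. Separate channels are modeled by matrices $T_k$ with a single nonzero block. The model of [1] is the case where $J=2$, $e=0$ and the $T_k$ are the circular shifts.

### 2.2. Distributed Sensing and Problem Statement

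Sensor $j$ sends $y_j=A_jx_j\in\mathbb R^{M_j}$. We put
$$A=\mathrm{diag}(A_2,\dots,A_J),\qquad y=Az,\qquad n=M_2+\dots+M_J,\qquad r=M_1+n-N.$$
The total number of measurements is thus $N+r$, and we call $r$ the *excess*.

By [1, Proposition 1], fixed matrices cannot in general save any measurements if they must work for all signals. We therefore draw the $A_j$ with independent standard Gaussian entries, and ask for success with high probability for each fixed $(x,c,e)$.

Let $\mathcal B$ be the convex hull of the $K$-sparse unit vectors of $\mathbb R^L$, and let $\Lambda=\max_{v\in\mathcal B}\|T(v)\|$. If $\|T_k\|\le1$ for all $k$, then $\Lambda\le\sqrt K$.

**Definition 2 (Conditioning).** For $\kappa\ge2$, an instance is *$\kappa$-conditioned* if the following hold.

1. $\|c\|\le\kappa$, and every $v\in\mathcal B$ satisfies $\|T(v)\|_F\le\kappa\sqrt N$ and $\|T(v)x\|\le\kappa\|x\|$.
2. $\|T(v)x\|\ge\|v\|\|x\|/\kappa$ whenever $\|v\|_1\le32\sqrt K\|v\|$.
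3. $\|H\|\le\kappa$, and there is a subspace $F\subset\mathbb R^N$ of dimension at least $n+N/\kappa$ such that $\|H_jf\|\ge\|f\|/\kappa$ for all $f\in F$ and $j\ge2$.
4. $M_1\le N$, and $M_j\ge n/\kappa$ for all $j\ge2$.

Condition 2 is a restricted eigenvalue condition, of the kind used for sparse regression when $x$ and $z$ are fully observed [16]. Condition 3 allows the $H_j$ to be singular. Some such condition is needed, since recovery requires $\operatorname{rank}H\ge N-M_1=n-r$ even when $H$ is known. Conditions 3 and 4 imply
$$r\le n\le N,\qquad M_1\ge r+N/\kappa,\qquad J\le\kappa+1.$$

We address three questions.

1. How small can the excess be?
2. Can a polynomial-time decoder come close to this value?
3. How much must a small excess amplify the mismatch?

## 3. Limits of Recovery

The bounds in this section hold for arbitrary sensing matrices and measurable decoders.

**Proposition 1.** *Fix a support $I$ of size $K$ such that the vectors $T_kx$, $k\in I$, are linearly independent for some $x$. Let $c$ be supported on $I$, let $(x,c_I)$ have a density, and let $e=0$. If $r<K$, every decoder recovers the signals with probability zero.*

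*Proof:* Outside a null set, the vectors $T_kx$ are independent, so the signals determine $(x,c_I)$. The measurements are a polynomial map from $\mathbb R^{N+K}$ to $\mathbb R^{N+r}$. Outside another null set, its rank is locally constant and smaller than $N+K$. By the rank theorem, it is then a coordinate projection in suitable local coordinates. By Fubini's theorem, every measurable set on which it is injective is null. ∎

Next, let $J=2$, let $e\sim\mathcal N(0,\sigma^2I_N)$, and reveal $H$ to the decoder. For an open ball $O\subset\mathbb R^N$, define the squared noise gain
$$\mathcal R(H)=\liminf_{\sigma\to0}\ \inf_{\hat x}\ \sup_{x\in O}\ \frac{\mathbb E\|\hat x-x\|^2}{\mathbb E\|e\|^2}.$$

**Proposition 2.** *Let $A_1,A_2$ have full row rank, with $M_1<N$ and $r\ge2$. If $H$ is uniformly distributed on the orthogonal group, then*
$$\mathbb E\,\mathcal R(H)\ge\frac{(M_1-1)(n-r)}{N(r-1)}.$$

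*Proof:* We may assume that $A_2$ has orthonormal rows. Let the columns of $Q$ be an orthonormal basis of $\ker A_1$, which has dimension $d=n-r$. Restrict $x$ to the center of $O$ plus $Qu$. The decoder then observes $Xu$ in white noise, where $X=A_2HQ$. For $u$ in a fixed ball, the minimax squared error of this linear model is $(1+o(1))\sigma^2\operatorname{tr}(X^TX)^{-1}$, by the van Trees inequality [17].

The matrix $X$ has the law of $Y_1(Y^TY)^{-1/2}$. Here $Y$ is an $N\times d$ standard Gaussian matrix, with first $n$ rows $Y_1$ and remaining rows $Y_2$. Since $\mathbb E(Y_1^TY_1)^{-1}=I/(r-1)$,
$$\mathbb E\operatorname{tr}(X^TX)^{-1}=d+\mathbb E\operatorname{tr}\big[(Y_1^TY_1)^{-1}Y_2^TY_2\big]=d+\frac{d(N-n)}{r-1}=\frac{d(M_1-1)}{r-1}.$$
Dividing the error by $\mathbb E\|e\|^2=N\sigma^2$ gives the claim. ∎

Hence, if $M_1$ is a fixed fraction of $N$ and $r\le n/2$, sensors chosen without knowledge of the dictionary must accept a noise gain of order $\sqrt{n/r}$. This already happens for $K=L=1$.

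## 4. Polynomial-Time Recovery

A decoder that knew the signals could find $c$ by sparse regression. It would need only the Gram matrix $\Gamma_{kl}=\langle T_kx,T_lx\rangle$ and the correlations $\langle T_kx,\rho\rangle$, where $\rho=z-Gx$ is the residual of a trial operator $G$. We estimate both from the measurements.

Throughout, $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le\kappa^CY$. We set
$$\gamma=\kappa^{-C_1},\qquad h=\gamma^2\min\{r,\,N/\Lambda^2\},$$
and assume $h\ge1$. The absolute constant $C_1$ is chosen large at the end, and the constants implicit in $\lesssim$ do not depend on it. An event is *likely* if it fails with probability $\lesssim e^{-h}$. All constructions are homogeneous in the data, so we take $\|x\|=1$ in the analysis.

We use standard Gaussian estimates [18]. For a standard Gaussian vector $\xi$ and fixed $f$ and $X$, each of the bounds
$$|\langle f,\xi\rangle|\le\sqrt{2h}\|f\|,\qquad \|X\xi\|\le\|X\|_F+\sqrt{2h}\|X\|,\qquad |\xi^TX\xi-\operatorname{tr}X|\le C\big(\sqrt h\|X\|_F+h\|X\|\big) \tag{2}$$
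fails with probability at most $2e^{-h}$. A standard Gaussian matrix with both dimensions at most $N$ has norm at most $3\sqrt N$, except with probability $e^{-N/2}$.

### 4.1. Splitting the Reference Measurements

We need a rough copy of $x$ whose noise is independent of the parity checks. Setting aside a fixed fraction of the rows of $A_1$ would cost order $N$ measurements. The following rotation costs one.

Write $y_1=(y_0,y')$, where $y_0$ is a scalar, and put
$$\alpha=\sqrt{y_0^2+\gamma\|y'\|^2},\qquad \tilde y=\sqrt{1-\gamma}\,y',\qquad \nu=\|y_1\|^2/M_1.$$
Let $Q$ be the Householder reflection that maps $y_1$ to $(\alpha,\tilde y)$. Denote the first row of $QA_1$ by $a_0^T$ and the remaining rows by $\tilde A$. Then $\tilde Ax=\tilde y$. The decoder forms
$$a=\nu a_0/\alpha,\qquad a'=\nu\tilde A^T\tilde y/\|\tilde y\|^2,\qquad \hat\Gamma_{kl}=\langle T_ka,T_la'\rangle. \tag{3}$$

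Let $\Pi=I-xx^T$, so that $A_1=y_1x^T+A_1\Pi$ with independent summands. Since $Q$ depends only on $y_1$, the rows of $QA_1\Pi$ are independent $\mathcal N(0,\Pi)$ vectors, independent of $y_1$. It follows that
$$a=\nu(x+g/\alpha),\qquad a'=\nu(x+g'/\|\tilde y\|),\qquad g,g'\sim\mathcal N(0,\Pi), \tag{4}$$
where $g$ is independent of $(y_1,\tilde A,A)$. The rows of $\tilde A$ are independent with law $\mathcal N(0,S^2)$, where $S=(I-\gamma xx^T)^{1/2}$.

### 4.2. Parity Checks for a Trial Operator

Call $G$ *regular* if it satisfies Condition 3 with $2\kappa$ in place of $\kappa$. For such a $G$, put
$$B=AG,\qquad R=(BB^T)^{-1},\qquad E=\operatorname{row}B,\qquad W=E\cap\operatorname{row}\tilde A.$$
Almost surely, $\dim E=n$ and $\dim W=r-1$. If $z$ were equal to $Gx$, both $y$ and $\tilde y$ would determine $P_Wx$. Their discrepancy is the syndrome
$$q=P_W(B^+y-\tilde A^+\tilde y)=P_WB^+A\rho,\qquad \rho=z-Gx. \tag{5}$$

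Let $\tau_j$ be the trace of the diagonal block of $R$ belonging to sensor $j$, and let $\tau=\mathrm{diag}(\tau_2I_N,\dots,\tau_JI_N)$. Define
$$\Psi=G+\tau^{-1}A^TRB,\qquad \Phi_G=\frac{n}{r-1}\,\Psi P_WB^+A. \tag{6}$$
By (5), the decoder can compute $\Phi_G\rho=\frac n{r-1}\Psi q$. For $G=0$, we instead put $\Phi_0=\mathrm{diag}(A_j^TA_j/M_j)_{j\ge2}$, and $\Phi_0z$ is again computable.

For regular $G$, the decoder can also compute
$$\hat x(G)=\arg\min\{\|B^+(Bx'-y)\|:\ A_1x'=y_1\}. \tag{7}$$
If the columns of $Y$ form a basis of $\ker A_1$, then
$$\hat x(G)-x=\Theta_G\rho,\qquad \Theta_G=Y(P_EY)^+B^+A, \tag{8}$$
with $\Theta_G=0$ when $M_1=N$.

To analyze these maps, we first adapt an argument of Sankar, Spielman and Teng [19].

**Lemma 1.** *Let $X$ be an $m\times d$ matrix with independent centered Gaussian rows, each of covariance at least $I$. If $k=d-m+1\ge8$, then $\sigma_m(X)\ge k/(16\sqrt d)$ with probability at least $1-e^{-k/8}$.*

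*Proof:* Write $X$ as a standard Gaussian matrix plus an independent matrix, and condition on the latter. For a unit vector $v$, the reciprocal of $v^T(XX^T)^{-1}v$ is the squared distance from $X^Tv$ to $X^T(v^\perp)$. Given that subspace, this is a noncentral $\chi^2_k$ variable, which stochastically dominates a central one.

Let $\zeta\sim\mathcal N(0,I_m)$ be independent of $X$, and let $i=\lfloor k/4\rfloor$. Keeping only the component of $\zeta$ along the last singular vector gives the first inequality in
$$(2i-1)!!\ \mathbb E\sigma_m^{-2i}\le\mathbb E\big(\zeta^T(XX^T)^{-1}\zeta\big)^i\le\mathbb E\|\zeta\|^{2i}\ \mathbb E(\chi_k^2)^{-i}\le(2d)^i(k/2)^{-i}.$$
Since $(2i-1)!!\ge(k/8e)^i$, we get $\mathbb E\sigma_m^{-2i}\le(32ed/k^2)^i$. Markov's inequality completes the proof. ∎

The next lemma is the key step. It shows that the $r-1$ parity checks behave like direct random measurements of the residual.

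**Lemma 2.** *Fix $G$, $\rho$ and $f$.*

*(a) If $G$ is regular or zero, it is likely that $|\langle\Phi_G\rho-\rho,f\rangle|\lesssim\gamma\|\rho\|\|f\|$.*

*(b) If $G$ is regular, it is likely that $\|\Theta_G\rho\|\lesssim\sqrt{n/r}\,\|\rho\|$.*

*Proof:* We may assume that $\|\rho\|=\|f\|=1$. Since $J\le\kappa+1$, we may also assume that $f$ is supported on a single block $j$. The case $G=0$ follows from (2) by polarization, because $h\le\gamma^2\kappa M_j$. Now let $G$ be regular, with subspace $F$.

*Step 1: Norm bounds.* Put
$$\xi=Af,\qquad \phi=G^Tf,\qquad A^0=A-\xi f^T,\qquad B^0=A^0G=B-\xi\phi^T.$$
The vector $\xi$ is standard Gaussian on block $j$, zero elsewhere, and independent of $A^0$. Define $R^0$ and $\tau_j^0$ from $B^0$ in the same way as $R$ and $\tau_j$.

The matrices $B$ and $B^0$ agree on $F\cap\phi^\perp$. Apply Lemma 1 to the restriction of $2\kappa B$ to this subspace, for which $k\ge N/(2\kappa)$. Together with $\|A^0\|\le\|A\|\le3\sqrt N$, this makes it likely that all eigenvalues of $R$ and $R^0$ lie within a factor $\kappa^C$ of $1/N$. As $R-R^0$ has rank at most two, we then have
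$$\tau_j\gtrsim n/N,\qquad |\tau_j-\tau_j^0|\lesssim1/N\le\gamma n/N.$$
By (2), it is likely that $\|A\rho\|$, $\|A^0\rho\|$ and $\|\xi\|$ are at most $3\sqrt n$. Define
$$\lambda=RA\rho,\qquad p=B^T\lambda=B^+A\rho,\qquad \theta=\langle\xi,\lambda\rangle.$$
On these events,
$$\|p\|\lesssim\sqrt{n/N},\qquad|\theta|\lesssim n/N,\qquad\|\Psi^Tf\|=\|\phi+B^TR\xi/\tau_j\|\lesssim\sqrt{N/n}. \tag{9}$$

*Step 2: The vector $\Psi p$ estimates $\rho$.* Since $p=B^{0T}\lambda+\theta\phi$, the identity $Bp=A\rho$ reads
$$B^0B^{0T}\lambda+\theta B^0\phi+\langle\phi,p\rangle\xi=A^0\rho+\langle f,\rho\rangle\xi.$$
Multiplying by $\xi^TR^0$ gives
$$\theta=\big(\langle f,\rho\rangle-\langle\phi,p\rangle\big)\,\xi^TR^0\xi+\xi^TR^0A^0\rho-\theta\,\xi^TR^0B^0\phi. \tag{10}$$
Apply (2) conditionally on $A^0$, and use Step 1 and $h\le\gamma^2n$. It is likely that
$$|\xi^TR^0\xi-\tau_j^0|\lesssim\gamma n/N,\qquad|\xi^TR^0A^0\rho|\lesssim\gamma n/N,\qquad|\xi^TR^0B^0\phi|\lesssim\gamma.$$
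We have $\langle\Psi p,f\rangle=\langle\phi,p\rangle+\theta/\tau_j$. Dividing (10) by $\tau_j$ and using (9) therefore yields
$$|\langle\Psi p,f\rangle-\langle\rho,f\rangle|\lesssim\gamma. \tag{11}$$

*Step 3: Restriction to the parity checks.* Condition on $A$. The row space of $\tilde A$ is $SV$, where $V$ is a uniformly random subspace of dimension $M_1-1$. Thus $W=SW'$, where $W'=V\cap E'$ is a uniformly random $(r-1)$-dimensional subspace of $E'=S^{-1}E$.

Fix $v\in E$. The formula $\|P_Wv\|=\max_{w\in W'}\langle w,Sv\rangle/\|Sw\|$ and its analogue for $E$ give
$$\|P_Wv\|=(1+O(\gamma))\|P_{W'}Sv\|,\qquad\|v\|=(1+O(\gamma))\|P_{E'}Sv\|.$$
The ratio $\|P_{W'}Sv\|^2/\|P_{E'}Sv\|^2$ is distributed as the fraction of the energy of a standard Gaussian $n$-vector in its first $r-1$ coordinates. By (2) and $h\le\gamma^2r$, it is therefore likely that
$$\tfrac n{r-1}\|P_Wv\|^2=(1+O(\gamma))\|v\|^2.$$
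Polarize this estimate, using the unit vectors along $p$ and $P_E\Psi^Tf$. With (9), we obtain
$$|\langle\Phi_G\rho,f\rangle-\langle\Psi p,f\rangle|\le C\gamma\|p\|\|\Psi^Tf\|\lesssim\gamma.$$
Together with (11), this proves (a).

*Step 4: Proof of (b).* Assume $M_1<N$. The space $\ker A_1$ is uniformly distributed and independent of $A$. We may thus take $Y$ in (8) to be an $N\times(n-r)$ standard Gaussian matrix independent of $A$. Let $Y_1$ be $P_EY$ written in an orthonormal basis of $E$. It is an $n\times(n-r)$ standard Gaussian matrix.

By rotation invariance, $\|Y_1^+p\|/\|p\|$ has the law of $\|Y_1^+\omega\|$, where $\omega$ is an independent uniform unit vector. The vector $\omega_1=(Y_1^TY_1)^{-1/2}Y_1^T\omega$ has norm at most one and is independent of $Y_1$. Given $\omega_1$,
$$\|Y_1^+\omega\|^2=\omega_1^T(Y_1^TY_1)^{-1}\omega_1$$
has the law of $\|\omega_1\|^2/\chi^2_{r+1}$. It is therefore likely that $\|\Theta_G\rho\|\le3\sqrt N\sqrt{2/r}\,\|p\|$, and (9) gives (b). ∎

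**Lemma 3.** *Fix $v,v'\in\mathcal B$, a vector $\rho$, and a matrix $G$ that is regular or zero. It is likely that $\nu\le2$ and*
$$|v^T(\hat\Gamma-\Gamma)v'|\lesssim\sqrt\gamma,\qquad|\langle T(v)a,\Phi_G\rho\rangle-\langle T(v)x,\rho\rangle|\lesssim\sqrt\gamma\,\|\rho\|.$$

*Proof:* By (2) and $\Lambda^2h\le\gamma^2N$, it is likely that
$$|\nu-1|\le C\gamma,\qquad\alpha\gtrsim\sqrt{\gamma N},\qquad\|\tilde y\|\gtrsim\sqrt N,\qquad\|T(v)g\|+\|T(v')g'\|\lesssim\sqrt N.$$
In particular, $\|T(v')a'\|\lesssim1$. For any $f$ independent of $g$, it is also likely that
$$|\langle T(v)g,f\rangle|\le2\gamma\sqrt N\|f\|, \tag{12}$$
and the same holds for $g'$. By (4),
$$v^T\hat\Gamma v'=\nu^2v^T\Gamma v'+\frac{\nu^2}{\|\tilde y\|}\langle T(v)x,T(v')g'\rangle+\frac\nu\alpha\langle T(v)g,T(v')a'\rangle.$$
Since $a'$ is independent of $g$, the first claim follows from (12). Next,
$$\langle T(v)a,\Phi_G\rho\rangle=\nu\langle T(v)x,\Phi_G\rho\rangle+\frac\nu\alpha\langle T(v)g,\Phi_G\rho-\rho\rangle+\frac\nu\alpha\langle T(v)g,\rho\rangle.$$
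By Lemma 2(a), the first term differs from $\langle T(v)x,\rho\rangle$ by $\lesssim\gamma\|\rho\|$. The map $\Phi_G$ is independent of $g$, so Lemma 2(a) also applies to the second term, conditionally on $g$. That term is $\lesssim\gamma\sqrt N\|\rho\|/\alpha\lesssim\sqrt\gamma\|\rho\|$. The third obeys the same bound by (12). ∎

### 4.3. Distributed Sensing Algorithm

The decoder maintains a convex set that contains $c$, and halves its size at each stage. Let $|b|_K=\max_{v\in\mathcal B}\langle v,b\rangle$, the Euclidean norm of the $K$ largest entries of $b$ in magnitude. Put $\varepsilon_t=\kappa2^{-t}$. The decoder is given the dictionary, the sensing matrices, $K$, $\kappa$ and a tolerance $\eta>0$.

**Algorithm 1**

1. Compute $a$ and $\hat\Gamma$ from (3). Set $t=0$ and $c_0=0$.
2. Let $\mathcal C_t=c_t+2\varepsilon_t\mathcal B$. If $\varepsilon_t>\kappa^{-6}$, set $u=0$. Otherwise, let $u$ minimize $\|T(u)\|$ over $\mathcal C_t$ to additive accuracy 1, using a fixed deterministic procedure that does not read the measurements. Set $G=T(u)$.
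3. If $\varepsilon_t<\kappa^{15}\eta$, output $\hat c=c_t$, $\hat x=\hat x(G)$ and $\hat z=G\hat x$, and stop.
4. Using (5) and (6), or $\Phi_0$ when $G=0$, compute $b_k=\langle T_ka,\Phi_G(z-Gx)\rangle$ for all $k$.
5. Let $w$ minimize $\psi(w)=|b-\hat\Gamma(w-u)|_K$ over $\mathcal C_t$ to additive accuracy $\nu\eta$.
6. Obtain $c_{t+1}$ by keeping the $K$ largest entries of $w$ in magnitude and rounding them to the nearest multiples of $\varepsilon_{t+1}/\sqrt K$. Increase $t$ and return to Step 2.

Rounding limits the number of trial operators that the decoder can encounter. This is what allows every stage to reuse the same measurements.

**Theorem 1.** *There are absolute constants $C_1$ and $C_0$ with the following property. Fix a $\kappa$-conditioned instance with $N\ge3$. Let $0<\delta<1$ and*
$$s=K\log(eL/K)+\log\big((\log N)/\delta\big).$$
*Suppose that*
$$M_1+\dots+M_J\ge N+\kappa^{C_0}s\qquad\text{and}\qquad N\ge\kappa^{C_0}\Lambda^2s.$$
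*Then the following holds with probability at least $1-\delta$ over the Gaussian sensing matrices. For every $\eta\in(0,\kappa^{-C_0}]$ such that $\|e\|\le\eta\|x\|$, Algorithm 1 returns estimates with*
$$\|\hat c-c\|\le\kappa^{C_0}\eta,\qquad\|\hat x-x\|+\|\hat z-z\|\le\kappa^{C_0}\sqrt{n/r}\ \eta\|x\|.$$
*It uses a number of real arithmetic operations polynomial in $N$, $L$ and $\log(1/\eta)$.*

When $e=0$, the same measurements serve for all $\eta$, so the estimates converge to the exact signals. For bounded $\kappa$, Proposition 1 shows that the excess is optimal up to logarithms. Proposition 2 shows that the factor $\sqrt{n/r}$ cannot be improved in general.

### 4.4. Convergence and Robustness to Model Mismatch

*Proof of Theorem 1:* Call a pair $(t,c')$ *admissible* if $c'$ is $K$-sparse, lies in $(\varepsilon_t/\sqrt K)\mathbb Z^L$, and satisfies $\|c'-c\|\le\varepsilon_t$. Step 2 of the algorithm assigns to such a pair a vector $u$, an operator $G=T(u)$ and a residual $\rho=T(c-u)x+e$. None of these depends on the sensing matrices.

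*Part 1: The trial operators are regular or zero.* For an admissible pair, $c-c'$ is a sum of two $K$-sparse vectors of norm at most $\varepsilon_t$. Hence $c\in c'+2\varepsilon_t\mathcal B$.

Suppose that $\varepsilon_t\le\kappa^{-6}$. Then $\|G\|\le\|H\|+1\le2\kappa$. Also $c-u\in4\varepsilon_t\mathcal B$, so
$$\|G-H\|_F\le4\kappa\varepsilon_t\sqrt N. \tag{13}$$
At most $64\kappa^4\varepsilon_t^2N\le N/(2\kappa)$ singular values of $G-H$ exceed $1/(2\kappa)$. Intersecting $F$ with the orthogonal complement of their right singular vectors shows that $G$ is regular.

If $\varepsilon_t>\kappa^{-6}$, then $G=0$ and $c-u=c\in\kappa\mathcal B$. In both cases,
$$c-u\in\kappa^7\varepsilon_t\mathcal B,\qquad\|\rho\|\lesssim\varepsilon_t+\|e\|. \tag{14}$$

*Part 2: Uniform estimates.* We claim that, with probability at least $1-\delta$, we have $\nu\le2$ and the following bounds, for all $v,v'\in\mathcal B$ and all admissible pairs:
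$$|v^T(\hat\Gamma-\Gamma)v'|\lesssim\sqrt\gamma, \tag{15}$$
$$|\langle T(v)a,\Phi_G\rho\rangle-\langle T(v)x,\rho\rangle|\lesssim\sqrt\gamma\,(\varepsilon_t+\|e\|), \tag{16}$$
$$\|\Theta_G\rho\|\lesssim\sqrt{n/r}\,(\varepsilon_t+\|e\|)\quad\text{if }\varepsilon_t\le\kappa^{-6}. \tag{17}$$

Take a $1/2$-net of the unit ball on each support of size $K$, and let $\mathcal V$ be the union of these nets. Then $\mathcal B\subset2\operatorname{conv}\mathcal V$, and we can arrange $|\mathcal V|\le\binom LK5^K\le e^{3s}$. By linearity, it suffices to take $v,v'\in\mathcal V$.

A volume comparison shows that a ball of radius $\sqrt K$ contains at most $7^K$ points of $\mathbb Z^K$. For each $t$, there are thus at most $\binom LK7^K\le e^{3s}$ admissible pairs.

Call a stage *early* if $\varepsilon_t>N^{-C_2}$, where $C_2$ is an absolute constant fixed below. As $\kappa\le N$, there are $O(\log N)$ early stages. By Lemmas 2 and 3, the estimate (15) and the early cases of (16) and (17) follow from $O(e^{6s}\log N)$ likely events.

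For the remaining stages, apply the same lemmas to the regular operator $H$, with $\rho=e$ and with $\rho=T(v')x$ for each $v'\in\mathcal V$. By linearity and (14), these $O(e^{6s})$ likely events give (16) and (17) for all admissible pairs, but with $\Phi_H,\Theta_H$ in place of $\Phi_G,\Theta_G$.

It remains to compare these maps. Choose $Y$ as in the proof of Lemma 2. Similarly, choose a basis $\tilde Y$ of $\ker\tilde A$ such that $S\tilde Y$ is standard Gaussian and independent of $A$. Then
$$P_E=B^TRB,\qquad P_W=P_E-(P_E\tilde Y)(P_E\tilde Y)^+.$$
At $G=H$, apply Lemma 1 to the transposes of $P_EY$ and $P_E\tilde Y$, written in a basis of $E$. Here $k\ge r$, so it is likely that their smallest singular values are at least $r/(16\sqrt n)$.

Formulas (6) and (8) now express $\Phi_G$ and $\Theta_G$ through a bounded number of sums, products, block traces and inversions. At $G=H$, it is likely that every operand and every inverse has norm at most $N^C$, by these bounds and Step 1 of Lemma 2. Repeated use of $X^{-1}-X'^{-1}=X^{-1}(X'-X)X'^{-1}$ gives
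$$\|\Phi_G-\Phi_H\|+\|\Theta_G-\Theta_H\|\le N^C\|G-H\|\qquad\text{whenever }\|G-H\|\le N^{-C}.$$
It is also likely that $\|T(v)a\|\le\kappa\sqrt N\|a\|\le N^C$ on $\mathcal B$, and we have $\gamma\ge N^{-1/2}$. By (13), a large enough $C_2$ makes the replacement error smaller than the right sides of (16) and (17).

The total failure probability is $\lesssim e^{6s-h}\log N$. Since $h\ge\kappa^{C_0-2C_1}s$, this is at most $\delta$ when $C_0$ is large compared with $C_1$.

*Part 3: Contraction.* We work on the event of Part 2, which does not depend on $\eta$. The pair $(0,c_0)$ is admissible. Suppose that $(t,c_t)$ is admissible and that the algorithm does not stop, so that $\|e\|\le\eta\le\kappa^{-15}\varepsilon_t$.

For $v\in\mathcal B$, we have $\langle T(v)x,\rho\rangle=v^T\Gamma(c-u)+\langle T(v)x,e\rangle$. Hence (14)–(16) give
$$\psi(c)\le\kappa\eta+\kappa^C\sqrt\gamma\,\varepsilon_t.$$
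Let $\Delta=w-c$. Since $c\in\mathcal C_t$, we have $\Delta\in4\varepsilon_t\mathcal B$ and
$$|\hat\Gamma\Delta|_K\le\psi(w)+\psi(c)\le2\psi(c)+2\eta.$$
Using (15) again,
$$\|T(\Delta)x\|^2\le4\varepsilon_t|\hat\Gamma\Delta|_K+\kappa^C\sqrt\gamma\,\varepsilon_t^2\le\big(12\kappa^{-14}+\kappa^C\sqrt\gamma\big)\varepsilon_t^2<\frac{\varepsilon_t^2}{64\kappa^2},$$
where the last inequality fixes the choice of $C_1$.

If $\|\Delta\|>\varepsilon_t/8$, then $\|\Delta\|_1\le4\sqrt K\varepsilon_t\le32\sqrt K\|\Delta\|$, and Condition 2 contradicts this bound. Thus $\|\Delta\|\le\varepsilon_t/8$. Keeping the $K$ largest entries of $w$ at most doubles its distance to $c$, and rounding adds at most $\varepsilon_{t+1}/2$. Therefore $(t+1,c_{t+1})$ is admissible.

*Part 4: Output and cost.* The algorithm stops after $O(\log(1/\eta))$ stages, with $\varepsilon_t<\kappa^{15}\eta\le\kappa^{-6}$. Admissibility bounds $\hat c-c$, and (8) and (17) bound $\hat x-x$. The bound on $\hat z-z=G(\hat x-x)-\rho$ follows from (14).

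Each stage consists of linear algebra and at most two convex minimizations over a scaled translate of $\mathcal B$. Linear functions can be maximized over $\mathcal B$ by sorting. The ellipsoid method [20] therefore solves both problems in time polynomial in the dimensions and in the logarithm of the inverse accuracy. ∎

## 5. Delay-Doppler Channels

Let $N=2N_0$, and identify $\mathbb C^{N_0}$ with $\mathbb R^N$. For $(l,m)\in\mathbb Z_{N_0}^2$, define
$$(U_{l,m}x)[t]=e^{2\pi i mt/N_0}\,x[t-l].$$
These operators span all complex matrices. Consequently, no nonzero measurement of the output can be predicted for every channel from fewer than $N$ fixed measurements of the input. The shared frequencies of [1] thus have no counterpart here.

**Corollary 1.** *Fix $J\ge2$, and let $x_1$ be white complex Gaussian noise. For $j\ge2$, let*
$$x_j=\sum_{k=1}^Kc_{jk}\,U_{l_{jk},m_{jk}}\,x_1,$$
*with uniformly distributed positions and gains $c_{jk}\sim\mathcal{CN}(0,1/K)$, all independent of each other and of $x_1$. There is an absolute constant $C$ such that, if $K\le\sqrt N/\log^CN$, then*
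$$M_j=\big\lceil N/J+K\log^CN\big\rceil$$
*real Gaussian measurements per sensor suffice for polynomial-time recovery to arbitrary precision, with probability tending to one as $N\to\infty$.*

*Proof:* Use as dictionary the operators $U_{l,m}$ and $iU_{l,m}$, each placed in a single block. Then $L=O(N^2)$, the sparsity is $K'=2(J-1)K$, and $\Lambda\le\sqrt{K'}$. With $\delta=1/N$, we have $s=O(K\log N)$. By Theorem 1, it suffices to verify Definition 2 with $\kappa=\log N$ and probability $1-o(1)$. Condition 4 is immediate.

The dictionary is orthogonal for the real trace inner product, so $\|T(v)\|_F=\sqrt N\|v\|$. Also $\|T_kx\|=\|x\|$. By (2) and a union bound, with probability $1-o(1)$,
$$|\langle T_kx,T_lx\rangle|\le C\sqrt{(\log N)/N}\,\|x\|^2\qquad\text{for all }k\ne l.$$
Hence $\|T(v)x\|^2=(1+o(1))\|v\|^2\|x\|^2$ whenever $\|v\|_1\le32\sqrt{K'}\|v\|$. Since $\mathbb E\|c\|^2=J-1$, Conditions 1 and 2 follow.

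The bound for Gaussian matrix series [21] gives $\mathbb P(\|H_j\|\ge t)\le Ne^{-t^2/2}$, so $\|H\|\le\log N$ with probability $1-o(1)$. It remains to show that the expected fraction of singular values of $H_j$ below $1/\log N$ tends to zero. Intersecting the remaining right singular spaces over $j$ then gives $\dim F=N-o(N)$ in probability. This exceeds $n+N/\kappa$, as required. By passing to subsequences, we may assume that $K$ is constant or tends to infinity.

*Constant $K$.* Up to a factor of modulus one, the complex determinant of $H_j$ is a monic polynomial of degree $N_0$ in $c_{j1}$. Jensen's formula gives
$$\mathbb E\,N_0^{-1}\sum_i\log\sigma_i(H_j)\ge\mathbb E\log|c_{j1}|.$$
The positive terms of this average contribute at most $\mathbb E\,N_0^{-1}\sum_i\sigma_i^2=1$. The expected fraction below $1/\log N$ is therefore $O_K(1/\log\log N)$.

*Growing $K$.* We use the cancellation of crossings familiar from noncommutative central limit theorems [22]. Wick's formula expresses $\mathbb E\,N_0^{-1}\operatorname{tr}(H_jH_j^*)^q$ as a sum over pairings of starred with unstarred factors. Terms in which two pairs use the same path contribute $O_q(1/K)$. For distinct paths, a noncrossing pairing gives the identity matrix.

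A crossing pairing gives a word containing $UXU^*$ or $U^*XU$, where some other path occurs exactly once in $X$. Thus $X$ is a unimodular multiple of a uniformly random $U_{l,m}$. Averaging over $U$ replaces this subword by $N_0^{-1}(\operatorname{tr}X)I$, which vanishes except with probability $N_0^{-2}$.

The moments therefore converge to the Catalan numbers. The mean spectral distribution of $H_jH_j^*$ converges weakly to the Marchenko-Pastur law with parameter one. This law has no atom at zero, which completes the proof. ∎

For $J\ge3$ and large $N$, any two sensors together hold fewer than $N$ measurements. No pair could recover the source even with known channels, yet the joint decoder recovers the source and all the channels.

## 6. Conclusions

Efficient distributed sensing at a total of $N+o(N)$ measurements does not require a transform that diagonalizes the correlation. For conditioned instances that are sparse enough for Theorem 1, Gaussian sensors suffice. The excess is optimal up to logarithms, and the noise gain has optimal order for two sensors that do not know the model.

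Three restrictions remain. The reference sensor must take at least $N/\kappa$ measurements. For general unit-norm dictionaries, the sparsity is limited to about $\sqrt N$. Finally, success holds with high probability for each signal, rather than almost surely. We have not optimized the powers of $\kappa$, and for pure delays the scheme of [1] remains cheaper in both measurements and computation.
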